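\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\mr}{\mathbb{R}}
\newcommand{\me}{\mathbb{E}}
\newcommand{\mpr}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\iu}{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\bfseries Sharp Bounds for Rademacher Processes\\ with Polynomial Parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Rademacher processes with $n$ coefficients that are polynomials of degree at most $k$ in a parameter from the $l$-dimensional cocube, the unit ball of the $\ell_1$-norm. We assume only that the coefficients vanish at the origin and have empirical $L_2$-norm at most one on the cocube. For $k=1$, the expected supremum is known to be at most of order $\sqrt{n\log(l+1)}$. We determine its largest possible value, up to universal constants, for all $n,k\geq1$ and $l\geq2$. For $l\geq n^2$, this value is $\min\{n,k^{3/2}\sqrt{n\log l}\}$, and it becomes $\min\{n,k\log(ek)\sqrt{n\log l}\}$ if the polynomials are homogeneous of degree $k$. The lower bounds come from two explicit polynomial maps that send the cocube into the Euclidean ball while stretching its flat probability vectors. The same maps give the worst-case entropy at all scales below a universal constant, provided that $n$ is large enough.
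\end{abstract}

\section{Introduction}

This report asks how large the expectation
\begin{equation}\label{eq.quantity}
\me\sup_{\theta\in\Theta}\Big|\sum_{i=1}^n\epsilon_i\phi_\theta(x_i)\Big|,
\qquad \Theta:=\{\theta\in\mr^l:\|\theta\|_1\leq1\},
\end{equation}
can be if each $\phi_\theta(x_i)$ is a polynomial in $\theta$. Here, the $\epsilon_i$ are independent Rademacher variables and the covariables $x_i$ are fixed.

Lederer \cite{Lederer10} bounds \eqref{eq.quantity} by a multiple of $\sqrt{n\log(l+1)}\log(n+1)$ if the parametrization is a contraction from the Euclidean norm to the empirical $L_2$-norm. Comparison with Gaussian processes removes factors such as this $\log(n+1)$, see \cite{vdGeer12}. The contraction property itself is restrictive, however: for a linear model with identical normalized columns, the Lipschitz constant is $\sqrt l$. In the linear case, Theorem~1.2 of \cite{Lederer10} dispenses with it and obtains $\sqrt{n\log(l+1)}$ from boundedness alone. We find out how far this theorem extends beyond degree one. In high dimensions, and until the trivial bound $n$ is reached, degree $k$ costs a factor of exact order $k^{3/2}$. For homogeneous polynomials, the exact order is $k\log(ek)$.

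For fixed $k$, the linear rate follows from the grid estimate of de Klerk, Laurent and Parrilo \cite{dKLP06} (see also \cite{dKLS13}), with a constant that grows faster than exponentially in $k$. Entropy bounds such as those of \cite{EIS22} address a different question, in which the polynomial rather than its argument is the index. We have not found the sharp dependence of \eqref{eq.quantity} on $k$ in the literature.

Our upper bounds are short deductions from known tools. We combine Maurey's sampling argument, as used in \cite{Carl85} and \cite{Lederer10}, with polynomial inequalities of Zhandry \cite{Zhandry12} and Harris \cite{Harris97}. The main contribution lies in the matching examples. A probability vector with $m$ equal nonzero entries has Euclidean length only $m^{-1/2}$. We construct polynomial maps that stretch all such vectors to constant length and still send all of $\Theta$ into the Euclidean unit ball. With degree $k$, this is possible for $m=k^3$, and with homogeneous polynomials for $m$ of order $k^2\log^2(ek)$. The first map is modeled on the quantum collision algorithm of Brassard, H{\o}yer and Tapp \cite{BHT97}, and the second uses the tail of the birthday problem.

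\paragraph{Notation:} The letters $K$ and $c$ denote positive universal constants, which may change from line to line unless they carry an index. We write $a\asymp b$ if $cb\leq a\leq Kb$. Throughout, $n,k\geq1$ and $l\geq2$ are integers.

We identify a model with the map $\Phi(\theta):=(\phi_\theta(x_1),\dots,\phi_\theta(x_n))^T$ and set $d(\theta,\theta'):=\|\Phi(\theta)-\Phi(\theta')\|_2$. The minimal number of closed $d$-balls of radius $u$ that cover $\Theta$ is $N(\Theta,d,u)$. For a map $\Psi$ into a Euclidean space, we write $\|\Psi\|_\Theta:=\sup_{\theta\in\Theta}\|\Psi(\theta)\|_2$.

The class $\cP_k$ consists of the maps from $\mr^l$ into a finite-dimensional Euclidean space whose coordinates are real polynomials of total degree at most $k$ without constant term. The class $\cH_k$ consists of those whose coordinates are homogeneous of degree $k$. Statements about $\cC_k$ refer to both classes, with
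\begin{equation*}
\kappa=\kappa(k):=\begin{cases}k^3&\text{if }\cC_k=\cP_k,\\ \lceil k\log(ek)\rceil^2&\text{if }\cC_k=\cH_k.\end{cases}
\end{equation*}
In both cases, $\kappa$ is integer valued and increasing, $\kappa(1)=1$, and
\begin{equation}\label{eq.doubling}
\kappa(k)\leq4(k/j)^4\kappa(j)\qquad\text{for }1\leq j\leq k.
\end{equation}

For $a,b>0$, let $H(a,b):=a\log(1+b/a)+b\log(1+a/b)$. This function is symmetric, increasing in each argument and homogeneous of degree one. Multiplying an argument by a constant therefore changes $H$ by at most a constant factor. We have $\binom{a+b}{a}\leq e^{H(a,b)}$ for integers $a,b$, and
\begin{equation}\label{eq.H}
a\log(1+b/a)\leq H(a,b)\leq3a\log(1+b/a)\qquad\text{for }a\leq b.
\end{equation}

\paragraph{Main Results:} We impose the condition of Theorem~1.2 in \cite{Lederer10}, namely
\begin{equation}\label{eq.condition}
d(\theta,0)\leq\sqrt n\qquad\forall\theta\in\Theta.
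\end{equation}
The radius $M$ and the constant $A(x)$ of that theorem are scaled to one here. For $\Phi\in\cC_k$, the condition reads $\|\Phi\|_\Theta\leq\sqrt n$. Let $R(\cC_k)$ be the supremum of \eqref{eq.quantity} over all models $\Phi:\mr^l\to\mr^n$ in $\cC_k$ that satisfy \eqref{eq.condition}. Our first result concerns arbitrary polynomials:

\begin{theorem}\label{thm.general}
For all $n,k\geq1$ and $l\geq2$,
\begin{equation*}
R(\cP_k)\asymp\min\Big\{n,\sqrt{nH(l,k^3)}\Big\}.
\end{equation*}
If in addition $l\geq n^2$, then $R(\cP_k)\asymp\min\{n,k^{3/2}\sqrt{n\log l}\}$.
\end{theorem}

For $l\geq n^2$, boundedness thus forces \eqref{eq.quantity} to be $o(n)$ if and only if $k^3\log l=o(n)$. On the simplex, every polynomial agrees with a homogeneous one. On the cocube, homogeneity is a real restriction, and it changes the answer:

\begin{theorem}\label{thm.homogeneous}
For all $n,k\geq1$ and $l\geq2$,
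\begin{equation*}
R(\cH_k)\asymp\min\Big\{n,\sqrt{nH\big(l,k^2\log^2(ek)\big)}\Big\}.
\end{equation*}
If in addition $l\geq n^2$, then $R(\cH_k)\asymp\min\{n,k\log(ek)\sqrt{n\log l}\}$.
\end{theorem}

The third result is the sharp polynomial version of the Maurey--Carl entropy estimate. In the worst case, a model of degree $k$ has at scale $\delta$ the entropy that a linear model has at scale $\delta/\sqrt\kappa$:

\begin{theorem}\label{thm.entropy}
There are universal constants $K,c>0$ such that the following holds for both classes. If $\Phi\in\cC_k$ satisfies \eqref{eq.condition} and $0<\delta\leq1$, then
\begin{equation*}
\log N(\Theta,d,\delta\sqrt n)\leq KH(l,\kappa/\delta^2).
\end{equation*}
If $0<\delta\leq c$ and $n\geq8H(l,\kappa/\delta^2)$, there is a model $\Phi\in\cC_k$, which may depend on $\delta$, that satisfies \eqref{eq.condition} and
\begin{equation*}
\log N(\Theta,d,\delta\sqrt n)\geq cH(l,\kappa/\delta^2).
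\end{equation*}
\end{theorem}

The upper bounds are proved in Section~\ref{sec.upper} and the lower bounds in Section~\ref{sec.lower}.

\section{Upper Bounds}\label{sec.upper}

A linear process attains its supremum at a vertex of $\Theta$. For polynomial processes, we replace the vertices by averages of about $\kappa$ vertices. We first estimate the error of this replacement and then apply the estimate.

\subsection{Maurey's Sampling for Polynomials}

Fix $\theta\in\Theta$ and let $e_1,\dots,e_l$ be the standard basis. Let $Y_1,Y_2,\dots$ be independent random vectors that equal $\operatorname{sign}(\theta_j)e_j$ with probability $|\theta_j|$ and $0$ with the remaining probability, so that $\me Y_i=\theta$. The mean $\overline Y_m:=\frac1m\sum_{i=1}^mY_i$ lies in the set $\Theta_m\subset\Theta$ of all averages of $m$ elements of $\{0,\pm e_1,\dots,\pm e_l\}$, and
\begin{equation}\label{eq.grid}
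\log|\Theta_m|\leq\log\binom{2l+m}{m}\leq H(2l,m).
\end{equation}

\begin{lemma}\label{lemma.sampling}
There is a universal constant $K_0$ such that for all real valued $P\in\cC_k$, all $\theta\in\Theta$ and all integers $m\geq1$,
\begin{equation*}
|\me P(\overline Y_m)-P(\theta)|\leq\frac{K_0\kappa}{m}\|P\|_\Theta.
\end{equation*}
\end{lemma}

For $\cP_k$, this is Zhandry's argument for small-range distributions \cite{Zhandry12} in our notation. For $\cH_k$, it combines Harris' Markov inequality \cite{Harris97} with a standard telescoping sum (compare \cite{JT20}). We include both arguments.

\begin{proof}
We may assume $\|P\|_\Theta=1$.

\emph{The class $\cP_k$.} Expand a monomial in $\overline Y_m$ and group the terms according to which sample indices coincide. This gives
\begin{equation*}
\me\prod_{a=1}^s(\overline Y_m)_{j_a}=\sum_\pi\frac{m(m-1)\cdots(m-|\pi|+1)}{m^s}\prod_{B\in\pi}\me\prod_{a\in B}(Y_1)_{j_a},
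\end{equation*}
where $\pi$ runs through the partitions of $\{1,\dots,s\}$. The right-hand side is a polynomial in $1/m$ of degree at most $s$. Its constant term comes from the partition into singletons and equals $\prod_a\theta_{j_a}$. Hence there is a polynomial $u$ of degree at most $k-1$ with
\begin{equation*}
u(1/m)=m\big(\me P(\overline Y_m)-P(\theta)\big),\qquad|u(1/m)|\leq2m\qquad\text{for all }m\geq1.
\end{equation*}

Set $m_k:=1$ and $m_i:=\lceil m_{i+1}(i+1)^2/i^2\rceil$ for $i=k-1,\dots,1$. Then $i^2m_i$ is non-increasing in $i$, and $i^2m_i\leq i^2+\dots+k^2\leq k^3$. The nodes $t_i:=1/m_i$ are therefore increasing and satisfy $|1-t_j/t_i|\geq|1-j^2/i^2|$. For $0\leq t\leq t_1$, the Lagrange basis polynomials obey
\begin{equation*}
\prod_{i\neq j}\frac{|t_i-t|}{|t_i-t_j|}\leq\prod_{i\neq j}\frac{i^2}{|i^2-j^2|}=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\leq2.
\end{equation*}
Interpolation yields $|u(1/m)|\leq4\sum_jm_j\leq4k^3\sum_jj^{-2}\leq7k^3$ for $m\geq m_1$. For $m<m_1$, we have $|u(1/m)|\leq2m\leq2k^3$.

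\emph{The class $\cH_k$.} For $\theta'\in\Theta$, let $p(t):=P(\theta'+te_j)$. By homogeneity, $|p(t)|\leq(1+|t|)^k$ on $\mr$. Let $Z$ be a standard Cauchy variable and $\eta:=1/(k\log(ek))$. For $|a+\iu b|\leq\eta$, Poisson's inequality for the half-plane and $\mpr(|Z|>t)\leq\min\{1,1/t\}$ give
\begin{align*}
\log|p(a+\iu b)|\leq\me\log|p(a+bZ)|&\leq k\big(\eta+\me\log(1+\eta|Z|)\big)\\
&\leq k\eta\big(3+\log(1/\eta)\big)\leq3.
\end{align*}
Cauchy's estimate for $p'(0)$ now shows $\|\partial_jP\|_\Theta\leq e^3k\log(ek)$. Since $\partial_jP$ is again homogeneous, $\|\partial_i\partial_jP\|_\Theta\leq e^6\kappa$ for all $i,j$.

The points $U_i:=\theta+\frac1m\sum_{a\leq i}(Y_a-\theta)$, $i=0,\dots,m$, form a martingale in $\Theta$ that leads from $\theta$ to $\overline Y_m$. Its increments have $\ell_1$-norm at most $2/m$. The linear term in Taylor's formula has mean zero, so $|\me P(U_i)-\me P(U_{i-1})|\leq2e^6\kappa/m^2$. It remains to sum over $i$.
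\end{proof}

\subsection{Proof of the Upper Bounds}

Let $m:=\lceil2K_0\kappa\rceil$. Lemma~\ref{lemma.sampling} gives $\|P\|_\Theta\leq2\max_{\Theta_m}|P|$ for all real valued $P\in\cC_k$. We apply this to $P=\xi^T\Psi$, where $\Psi\in\cC_k$ and $\xi$ has independent Rademacher or standard Gaussian entries. The maximal inequality for finitely many sub-Gaussian variables and \eqref{eq.grid} yield
\begin{equation}\label{eq.upper}
\me\sup_{\theta\in\Theta}|\xi^T\Psi(\theta)|\leq2\sqrt{2\log(2|\Theta_m|)}\,\|\Psi\|_\Theta\leq K\sqrt{H(l,\kappa)}\,\|\Psi\|_\Theta.
\end{equation}
Moreover, $R(\cC_k)\leq n$ by the Cauchy--Schwarz inequality. This proves the upper bounds in the displays of Theorems~\ref{thm.general} and~\ref{thm.homogeneous}.

For Theorem~\ref{thm.entropy}, fix $\theta\in\Theta$. The polynomials $P_1:=\|\Phi(\cdot)\|_2^2\in\cC_{2k}$ and $P_2:=\Phi(\theta)^T\Phi(\cdot)\in\cC_k$ are bounded by $n$ on $\Theta$. By Lemma~\ref{lemma.sampling} and \eqref{eq.doubling}, we have for every $m$
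\begin{equation*}
\me\,d(\overline Y_m,\theta)^2=\big(\me P_1(\overline Y_m)-P_1(\theta)\big)-2\big(\me P_2(\overline Y_m)-P_2(\theta)\big)\leq\frac{66K_0\kappa n}{m}.
\end{equation*}
For $m:=\lceil66K_0\kappa/\delta^2\rceil$, the balls of radius $\delta\sqrt n$ around the points of $\Theta_m$ thus cover $\Theta$. The entropy bound follows from \eqref{eq.grid}.\qed

\section{Lower Bounds}\label{sec.lower}

We first construct the two maps announced in the introduction. We then find many separated points in their images, and finally turn the maps into models with $n$ covariables.

\subsection{Two Stretching Maps}

We write $\theta^S:=\prod_{i\in S}\theta_i$ and $\sigma:=\sum_{i=1}^l\theta_i$, and we denote the flat probability vectors by
\begin{equation*}
\Delta_m:=\{\theta\in[0,1/m]^l:\sigma=1\}.
\end{equation*}
In particular, $\Delta_1$ is the whole simplex.

\begin{proposition}\label{prop.stretch}
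Let $c_0:=10^{-3}$. For both classes and every $k\geq1$, there are polynomials $g_1,\dots,g_l$ such that the map $F(\theta):=(\theta_jg_j(\theta))_{j\leq l}$ belongs to $\cC_k$ and
\begin{equation*}
\|F\|_\Theta\leq1,\qquad g_j(\theta)\geq c_0\sqrt\kappa\quad\text{for all }\theta\in\Delta_\kappa\text{ and all }j.
\end{equation*}
\end{proposition}

The algorithm of \cite{BHT97} draws a table of $r$ samples and then amplifies the probability of hitting the table again. In the first construction, a set $S$ plays the role of the table and the Dirichlet kernel does the amplification. The two steps contribute factors $\sqrt r$ and $r$ to $g_j$, while their degrees only add up.

\begin{proof}[Proof for the class $\cP_k$]
Let $r:=\lceil k/2\rceil$ and, with the Chebyshev polynomials $T_i$,
\begin{equation*}
v(t):=\frac1{\sqrt2}\Big(1+2\sum_{i=1}^{r-1}T_i(1-t)\Big).
\end{equation*}
For $t=1-\cos\varphi$, we have $tv(t)^2=\sin^2((2r-1)\varphi/2)$ and $T_i(1-t)=\cos(i\varphi)\geq1-i^2t$. The latter gives $\sqrt2\,v(t)\geq(2r-1)(1-tr(r-1)/3)$. Thus,
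\begin{equation}\label{eq.v}
tv(t)^2\leq1\ \text{ on }[0,2],\qquad v(t)\geq r/3\ \text{ on }[0,r^{-2}].
\end{equation}
Let $S$ run through the subsets of $\{1,\dots,l\}$ with $r$ elements, and define
\begin{equation*}
a_S:=1-\sum_{i\notin S}\theta_i,\qquad g_j(\theta):=\sqrt r\,(r-1)!\sum_{S\ni j}\theta^{S\setminus\{j\}}v(a_S).
\end{equation*}
Then $F(0)=0$, and $F$ has degree at most $2r-1\leq k$.

Let $\theta\in\Theta$. Whatever the signs of its coordinates, $\sum_{i\in S}|\theta_i|\leq a_S\leq2$. For fixed $j$, the weights $(r-1)!\,|\theta^{S\setminus\{j\}}|$ sum to at most $\|\theta\|_1^{r-1}\leq1$. The Cauchy--Schwarz inequality and \eqref{eq.v} give
\begin{align*}
\|F(\theta)\|_2^2&\leq r!\sum_j\theta_j^2\sum_{S\ni j}|\theta^{S\setminus\{j\}}|\,v(a_S)^2
=r!\sum_S|\theta^S|\,v(a_S)^2\sum_{j\in S}|\theta_j|\\
&\leq r!\sum_S|\theta^S|\leq\|\theta\|_1^r\leq1.
\end{align*}

Now let $\theta\in\Delta_\kappa$. Then $a_S=\sum_{i\in S}\theta_i\leq r/k^3\leq r^{-2}$. The sum of the weights is the probability that $r-1$ independent draws from $\theta$ differ from each other and from $j$. It is at least $1-\binom r2/\kappa\geq1/2$. By \eqref{eq.v}, $g_j(\theta)\geq r^{3/2}/6\geq\sqrt\kappa/17$.
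\end{proof}

The second construction multiplies two polynomials. One decays exponentially in $k\|\theta\|_2$. The other is allowed to grow at the same rate, which lets it oscillate near zero with a frequency of order $k\log(ek)$. In one variable, this effect underlies the sharpness of Harris' inequality, see \cite{RS03}. The decay comes from the following birthday estimate; bounds of this type are known, see \cite{Wiener05}.

\begin{lemma}\label{lemma.birthday}
Let $r\geq1$ and $W_r(\theta):=r!\sum_{|S|=r}\theta^S$. If $\|\theta\|_1=1$, then $|W_r(\theta)|\leq3\exp(-r\|\theta\|_2/4)$.
\end{lemma}

\begin{proof}
Passing to absolute values, we may assume $\theta\in\Delta_1$. Then $W_r(\theta)$ is the probability that $r$ independent draws from $\theta$ are distinct, which is non-increasing in $r$ (with $W_0:=1$). Let $\nu$ be Poisson with mean $\mu:=r/2$. Since $\mpr(\nu\leq r)\geq1/2$,
\begin{equation*}
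W_r(\theta)\leq2\,\me W_\nu(\theta)=2e^{-\mu}\prod_j(1+\mu\theta_j)=2\exp\Big(-\sum_jf(\mu^2\theta_j^2)\Big),
\end{equation*}
where $f(y):=\sqrt y-\log(1+\sqrt y)$. We have $f(0)=0$, and $f'(y)=1/(2+2\sqrt y)$ is decreasing, so $f$ is subadditive. With $t:=\mu\|\theta\|_2$, we obtain $W_r(\theta)\leq2(1+t)e^{-t}\leq3e^{-t/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.stretch} for the class $\cH_k$]
For $k=1$, take $g_j:=1$. For $k\geq2$, let $r:=\lceil k/2\rceil$, $\lambda:=r/(2\pi)$ and $\rho:=\|\theta\|_2$. We take all $g_j$ equal to
\begin{equation*}
g(\theta):=\frac{W_r(\theta)}{3}\cdot\frac{\operatorname{Im}E}{\rho},\qquad E:=\prod_{a=1}^{k-r}\Big(\sigma+\frac{\iu\lambda\rho}{a}\Big).
\end{equation*}
Only odd powers of $\rho$ occur in $\operatorname{Im}E$. Hence $(\operatorname{Im}E)/\rho$ is a homogeneous polynomial in $\theta$ of degree $k-r-1$, and $F\in\cH_k$.

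If $\|\theta\|_1=1$, then $|\sigma|\leq1$, and Euler's product gives
\begin{equation*}
|E|^2\leq\prod_{a\geq1}\Big(1+\frac{\lambda^2\rho^2}{a^2}\Big)=\frac{\sinh(\pi\lambda\rho)}{\pi\lambda\rho}\leq e^{r\rho/2}.
\end{equation*}
By Lemma~\ref{lemma.birthday}, $\|F(\theta)\|_2\leq|W_r(\theta)||E|/3\leq1$. Homogeneity extends this bound to $\Theta$.

Set $\gamma:=\lambda\sum_{a=1}^{k-r}1/a$. The harmonic sum lies between $\frac13\log(ek)$ and $\log(ek)$, so $\sqrt\kappa/(24\pi)\leq\gamma\leq\sqrt\kappa$. Let $\theta\in\Delta_\kappa$. Then $\sigma=1$ and $\rho^2\leq1/\kappa$, so that $\gamma\rho\leq1$ and
\begin{equation*}
W_r(\theta)\geq1-\binom r2\rho^2\geq\frac12.
\end{equation*}
Moreover, $|E|\geq1$, and the argument $\alpha=\sum_a\arctan(\lambda\rho/a)$ of $E$ satisfies $\pi\gamma\rho/4\leq\alpha\leq1$. Thus $\operatorname{Im}E\geq\sin\alpha\geq\gamma\rho/2$, and $g(\theta)\geq\gamma/12\geq c_0\sqrt\kappa$.
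\end{proof}

\subsection{Separated Points}

If $\Delta_\kappa$ is large enough, the image of $F$ already contains the required points:

\begin{lemma}\label{lemma.packing}
Let $2\kappa\leq l$ and $0<\delta\leq1$. There are a map $\tilde F\in\cC_k$ with $\|\tilde F\|_\Theta\leq1$ and at least $\exp(H(l,\kappa/\delta^2)/192)$ points of $\Delta_1$ whose images under $\tilde F$ have non-negative coordinates and mutual distances at least $c_0\delta/2$.
\end{lemma}

\begin{proof}
Let $h:=\lceil l/2\rceil$, so that both $h$ and $l-h$ are at least $\kappa$. Let $\tilde F$ consist of the first $h$ coordinates of the map in Proposition~\ref{prop.stretch}. We claim that
\begin{equation}\label{eq.onto}
\tilde F(\Delta_\kappa)\supset c_0\sqrt\kappa\,Q,\qquad Q:=\{z\in[0,1/\kappa]^h:\|z\|_1\leq1\}.
\end{equation}
For $y\in Q$, define $\theta(y)\in\Delta_\kappa$ by appending $l-h$ coordinates equal to $(1-\|y\|_1)/(l-h)$. Given $z\in Q$, the continuous map
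\begin{equation*}
y\mapsto\big(c_0\sqrt\kappa\,z_j/g_j(\theta(y))\big)_{j\leq h}
\end{equation*}
sends the box $\prod_j[0,z_j]\subset Q$ into itself. By Brouwer's theorem, it has a fixed point $y$, and then $\tilde F(\theta(y))=c_0\sqrt\kappa\,z$. This proves \eqref{eq.onto}.

Put $t:=\kappa/\delta^2$. Since $H(h,t)\geq H(l,t)/2$, it suffices to find at least $\exp(H(h,t)/96)$ points of $Q$ with mutual distances at least $1/(2\sqrt t)$. We use the Gilbert--Varshamov bound: for integers $a\geq1$ and $b\geq2$, there are at least $b^{a/8}$ words of length $a$ over $b$ letters that differ pairwise in at least $a/4$ positions. Indeed, a maximal such family has this size, because a Hamming ball of radius $a/4$ has at most $2^{0.82a}(b-1)^{a/4}\leq b^{7a/8}$ elements.

If $t\leq h$, let $a:=\lfloor t\rfloor\geq\kappa$ and $b:=\lfloor h/a\rfloor+1$. Choose $a$ disjoint blocks of $b-1$ coordinates. As the letters of a block, take $0$ and the vectors $e_j/a$ with $j$ in the block. The words become points of $Q$ with distances at least $\sqrt{a/4}/a\geq1/(2\sqrt t)$. Since $a\geq t/2$ and $b^2\geq1+h/t$, the logarithm of their number is at least $\frac t{32}\log(1+h/t)$.

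If $t>h$, let $a:=h$ and $b:=\lfloor\sqrt{t/h}\rfloor+1$. As letters, take the numbers $i/\sqrt{th}\in[0,1/h]$ for $i=0,\dots,b-1$. Again we obtain points of $Q$ with distances at least $1/(2\sqrt t)$. Since $b^4\geq1+t/h$, the logarithm of their number is at least $\frac h{32}\log(1+t/h)$. In both cases, \eqref{eq.H} completes the proof.
\end{proof}

If $2\kappa>l$, we spend only part of the degree on stretching and the rest on a tensor power. This removes the restriction on $l$:

\begin{proposition}\label{prop.packing}
There is a universal constant $c_1>0$ with the following property. For both classes and all $k\geq1$, $l\geq2$ and $0<\delta\leq1$, there is a map $\Psi\in\cC_k$ with $\|\Psi\|_\Theta\leq1$ such that $\Psi(\Theta)$ contains at least $\exp(c_1H(l,\kappa/\delta^2))$ points with mutual distances at least $c_1\delta$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lemma.packing}, we may assume $2\kappa(k)>l$. Let $j$ be the largest integer with $2\kappa(j)\leq l$, so that $1\leq j<k$. From \eqref{eq.doubling}, we get $l\leq128\kappa(j)$ and $\kappa(k)\leq2l(k/j)^4$. By \eqref{eq.H},
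\begin{equation}\label{eq.target}
H\big(l,\kappa(k)/\delta^2\big)\leq12\,l\log\frac{ek}{j\delta}.
\end{equation}
For any $\eta\in(0,1]$, Lemma~\ref{lemma.packing} with degree $j$ provides $\tilde F\in\cC_j$ and at least $\exp(cl\log(e/\eta))$ points of $\Delta_1$ whose images are non-negative and at least $c_0\eta/2$ apart. Set $K_1:=64/c_0^2+2$.

If $k/j\leq K_1/\delta$, we take $\eta:=\delta$ and $\Psi:=\sigma^{k-j}\tilde F$. This map belongs to $\cC_k$, is bounded by one on $\Theta$, and equals $\tilde F$ on $\Delta_1$. The right-hand side of \eqref{eq.target} is at most $Kl\log(e/\eta)$, so there are enough points.

If $k/j>K_1/\delta$, let $s$ be the largest even integer with $s\leq k/j$, and take $\eta:=8/(c_0\sqrt s)\leq1$. Since $k/(j\delta)\leq(k/j)^2\leq4s^2$, the right-hand side of \eqref{eq.target} is again at most $Kl\log(e/\eta)$. It remains to move the images apart. For a vector $z$ and $\tau\in\mr$, define
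\begin{equation*}
V(z,\tau):=\frac12\Big((z,y)^{\otimes s}+(z,-y)^{\otimes s}\Big),\qquad y^2=\tau^2-\|z\|_2^2,
\end{equation*}
where $y$ may be imaginary. Odd powers of $y$ cancel, so $V$ is a real homogeneous polynomial map of degree $s$ in $(z,\tau)$. For $\|z\|_2\leq1/2$ and $|\tau|\leq1$, its norm is at most $(\|z\|_2^2+|y|^2)^{s/2}\leq1$. Therefore,
\begin{equation*}
\Psi:=\sigma^{k-js}\,V(\tilde F/2,\sigma^j)
\end{equation*}
belongs to $\cC_k$ and satisfies $\|\Psi\|_\Theta\leq1$.

Let $z,z'$ be the values of $\tilde F/2$ at two of the selected points, where $\sigma=1$. Then $z^Tz'\geq0$ and $\|z-z'\|_2\geq2/\sqrt s$. With $y,y'\geq0$ chosen as above, $(z,y)$ and $(z',y')$ are unit vectors, so
\begin{equation*}
|z^Tz'-yy'|\leq z^Tz'+yy'\leq1-\tfrac12\|z-z'\|_2^2\leq1-2/s.
\end{equation*}
Consequently,
\begin{equation*}
V(z,1)^TV(z',1)=\tfrac12\big((z^Tz'+yy')^s+(z^Tz'-yy')^s\big)\leq e^{-2}.
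\end{equation*}
As $s$ is even, the same identity with $z'=z$ gives $\|V(z,1)\|_2^2\geq1/2$. The two values of $\Psi$ thus have squared distance at least $1-2e^{-2}>1/4$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm.general} and~\ref{thm.homogeneous}}

The extremal models are multiples of $\phi_\theta(x)=x^T\Psi(\theta)$, evaluated at suitable realizations of Gaussian covariables. We need two classical facts, see Section~3.3 of \cite{LT91}. Let $T$ be a subset of the Euclidean unit ball of $\mr^D$, let $\xi$ be a standard Gaussian vector, and put $w:=\me\sup_{t\in T}|\xi^Tt|$. Sudakov's inequality states that $w\geq cu\sqrt{\log L}$ if $T$ contains $L$ points with mutual distances at least $u$. Chevet's inequality implies that an $n\times D$ matrix $\Gamma$ with independent standard Gaussian entries satisfies
\begin{equation}\label{eq.chevet}
\me\sup_{t\in T}\|\Gamma t\|_p\leq K\big(\sqrt p\,n^{1/p}+w\big),\qquad2\leq p<\infty.
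\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm.general} and~\ref{thm.homogeneous}]
Take $\Psi$ from Proposition~\ref{prop.packing} with $\delta=1$, and let $T:=\Psi(\Theta)$. Sudakov's inequality gives $w\geq c\sqrt{H(l,\kappa)}$. Each realization of $\Gamma\Psi$ belongs to $\cC_k$. By scaling, the definition of $R(\cC_k)$ yields
\begin{equation*}
\me_\epsilon\sup_{\theta\in\Theta}|\epsilon^T\Gamma\Psi(\theta)|\leq R(\cC_k)\frac{\|\Gamma\Psi\|_\Theta}{\sqrt n},
\end{equation*}
where $\epsilon=(\epsilon_1,\dots,\epsilon_n)^T$. We now average over $\Gamma$. Since $\Gamma^T\epsilon$ has the law of $\sqrt n\,\xi$, the left-hand side becomes $\sqrt n\,w$. With \eqref{eq.chevet} for $p=2$, we arrive at
\begin{equation*}
R(\cC_k)\geq\frac{cnw}{\sqrt n+w}\geq c\min\Big\{n,\sqrt{nH(l,\kappa)}\Big\}.
\end{equation*}
This matches the upper bound from Section~\ref{sec.upper}.

Finally, let $l\geq n^2$. If $\kappa\leq n$, then $\kappa\leq\sqrt l$, and $H(l,\kappa)\asymp\kappa\log l$ by \eqref{eq.H}. If $\kappa>n$, both $H(l,\kappa)$ and $\kappa\log l$ are at least $n\log2$. This gives the simplified expressions.
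\end{proof}

\begin{remark}\label{rem.moments}
Higher moments do not improve the dependence on $k$ when $n$ is large. Replace \eqref{eq.condition} by the stronger condition $\frac1n\sum_i|\phi_\theta(x_i)|^p\leq1$ on $\Theta$, where $2\leq p<\infty$, and call the resulting worst case $R_p$. The same argument gives $\sqrt n\,w\leq KR_p(\sqrt p+wn^{-1/p})$. For $n\geq H(l,\kappa)^{p/2}$, we therefore have
\begin{equation*}
c\sqrt{nH(l,\kappa)/p}\leq R_p\leq K\sqrt{nH(l,\kappa)}.
\end{equation*}
\end{remark}

\subsection{Proof of Theorem~\ref{thm.entropy}}

Only the lower bound remains. It follows because a Gaussian matrix keeps the selected points apart and the whole image bounded.

\begin{proof}[Proof of Theorem~\ref{thm.entropy}]
Write $H_*:=H(l,\kappa/\delta^2)\geq\log4$. Since $n\geq H(l,\kappa)$, the bounds \eqref{eq.upper} and \eqref{eq.chevet} and Markov's inequality give a universal constant $K_2$ such that
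\begin{equation*}
\mpr\big(\|\Gamma\Psi\|_\Theta>K_2\sqrt n\big)\leq1/4
\end{equation*}
for every $\Psi\in\cC_k$ with $\|\Psi\|_\Theta\leq1$. For $\delta\leq c_1/(4K_2)$, apply Proposition~\ref{prop.packing} at the scale $4K_2\delta/c_1$. We obtain $\Psi$ and $L\geq e^{cH_*}$ points of $\Psi(\Theta)$ with mutual distances at least $4K_2\delta$. After decreasing $c$ and discarding points, we may assume $L\leq e^{H_*}$.

For a fixed vector $t\neq0$, the Chernoff bound for the $\chi^2$-distribution gives
\begin{equation*}
\mpr\big(\|\Gamma t\|_2\leq\sqrt n\,\|t\|_2/2\big)\leq e^{-n/4}.
\end{equation*}
As $n\geq8H_*$, this event occurs for some difference of two selected points with probability at most $L^2e^{-n/4}/2\leq1/2$. Hence there is a realization for which $\Phi:=\Gamma\Psi/K_2$ satisfies \eqref{eq.condition} and $L$ points of $\Theta$ have mutual $d$-distances larger than $2\delta\sqrt n$. No ball of radius $\delta\sqrt n$ contains two of them.
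\end{proof}

\section{Conclusion}

The boundedness condition of the linear theorem in \cite{Lederer10} also suffices for polynomial parametrizations, and the examples above show what the degree costs. For $l\geq n^2$, the term $\log l$ has to be multiplied by $k^3$ in general and by $k^2\log^2(ek)$ for homogeneous polynomials. Under this condition, no refinement of chaining can gain more than a constant factor over the minimum of the resulting bound and $n$.

Our examples are bounded in the empirical $L_2$-norm or, as in Remark~\ref{rem.moments}, in an empirical $L_p$-norm with $p<\infty$. If every single coefficient $\phi_\theta(x_i)$ is bounded by one, the upper bounds still hold, but we do not know whether they remain sharp.

\begin{thebibliography}{99}

\bibitem{BHT97} G.~Brassard, P.~H{\o}yer and A.~Tapp. Quantum algorithm for the collision problem. arXiv:quant-ph/9705002, 1997.

\bibitem{Carl85} B.~Carl. Inequalities of Bernstein--Jackson-type and the degree of compactness of operators in Banach spaces. \emph{Ann. Inst. Fourier}, 35(3):79--118, 1985.

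\bibitem{EIS22} A.~Eskenazis, P.~Ivanisvili and L.~Streck. Low-degree learning and the metric entropy of polynomials. arXiv:2203.09659, 2022.

\bibitem{vdGeer12} S.~van de Geer. Generic chaining and the $\ell_1$-penalty. arXiv:1205.3703, 2012.

\bibitem{Harris97} L.~A.~Harris. A Bernstein--Markov theorem for normed spaces. \emph{J. Math. Anal. Appl.}, 208:476--486, 1997.

\bibitem{JT20} B.~Jourdain and A.~Tse. Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting diffusions. arXiv:2002.01458, 2020.

\bibitem{dKLP06} E.~de Klerk, M.~Laurent and P.~A.~Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. \emph{Theoret. Comput. Sci.}, 361:210--225, 2006.

\bibitem{dKLS13} E.~de Klerk, M.~Laurent and Z.~Sun. An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. arXiv:1311.0173, 2013.

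\bibitem{Lederer10} J.~C.~Lederer. Bounds for Rademacher processes via chaining. arXiv:1010.5626, 2010.

\bibitem{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{RS03} Sz.~Gy.~R\'ev\'esz and Y.~Sarantopoulos. On Markov constants of homogeneous polynomials over real normed spaces. \emph{East J. Approx.}, 9:277--304, 2003.

\bibitem{Wiener05} M.~J.~Wiener. Bounds on birthday attack times. Cryptology ePrint Archive, Report 2005/318, 2005.

\bibitem{Zhandry12} M.~Zhandry. How to construct quantum random functions. In \emph{Proc. 53rd IEEE Symposium on Foundations of Computer Science}, pages 679--687, 2012.

\end{thebibliography}

\end{document}
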